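# Akaike's information criterion for histograms under general tail conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** We expand the estimated loglikelihood of a histogram, simultaneously for all bin widths and origins and with an explicit remainder. The only assumption is that an observation $X$ and its density value $f(X)$ have finite moments of some positive order. This extends expansions which Hall (1990) obtained for smooth densities with power-law tails and a discrete set of widths.

If Akaike's information criterion (*AIC*) counts all bins spanned by the sample, we show that it gives an $L^1$-consistent histogram if and only if $xP(|X|>x)\to0$, with no other condition on $f$. If it counts only nonempty bins, the critical exponent for Hall's power-law tails lies between 3.1 and 3.2, and not at the reported value 2.49. Finally we give a reweighted count which has no such threshold. When very small widths are excluded from the search, it is asymptotically optimal for Hellinger loss at every density with finite Fisher information, a moment of positive order, and regularly varying level sets of index less than one.

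## 1. Introduction

A histogram on the real line has infinitely many bins, so anyone who selects its bin width by *AIC* must decide how many parameters it has. Hall [11] studied two answers: $J_1$, the number of nonempty bins, and $J_2$, the number of bins from the first nonempty one to the last.

His analysis rests on an expansion of the estimated loglikelihood [11, Theorem 4.1]. It assumes that $f$ is positive and continuously differentiable, and that $f'$ is asymptotic to a power in each tail. The origin is fixed, the width is $h=1/m$ for an integer $n^\delta\le m\le n^{1-\delta}$, and the remainder is shown to be negligible in probability. A companion result [11, Theorem 3.1] treats smooth densities on $[0,1]$ which behave like powers at the endpoints.

The aim of this paper is to remove these restrictions and to find out what *AIC* does in their absence. Our conclusions fall under three headings.

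*(i) The estimated loglikelihood*

Suppose that $E|X|^\varepsilon+Ef(X)^\varepsilon<\infty$ for some $\varepsilon>0$. Then a single expansion holds for all widths and origins at once, outside an event of polynomially small probability. On the scale of the total loglikelihood its remainder is, up to logarithms, the square root of the size of the leading terms. No smoothness or tail regularity is needed, and bounded and unbounded distributions are covered together. This is our main result, Theorem 2.1.

*(ii) Counting all bins in the sample range*

Let $f$ be an arbitrary density, and minimize the $J_2$ version of *AIC* over all widths. The resulting histogram is weakly consistent in $L^1$ if and only if $xP(|X|>x)\to0$. It is strongly consistent if and only if $E|X|<\infty$.

*(iii) Counting nonempty bins*

Suppose that $f$ has finite Fisher information and a moment of positive order, and that the measure of $\{f>1/t\}$ varies regularly in $t$ with index $\theta\in[0,1)$. Tails like $|x|^{-\alpha}$ give $\theta=1/\alpha$, and normal tails give $\theta=0$. Restrict the search to $h\ge t_n/n$, where $t_n\to\infty$ and $t_n=o(n^{2/3})$.

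There is a constant $\alpha_0\in(3.1,3.2)$ such that the $J_1$ version of *AIC* picks a width of the Hellinger-optimal order if $\theta<1/\alpha_0$, and essentially the smallest permitted width if $\theta>1/\alpha_0$. This corrects the numerical value $\alpha_0\approx2.49$ in [11]. If $J_1$ is multiplied by an explicit function of the proportion of nonempty bins holding one observation, then for every $\theta\in[0,1)$ the Hellinger loss of the selected histogram is asymptotic to that of the best equal-width histogram. The Cauchy density, for which both of Hall's versions fail, is included.

The use of *AIC* for histograms was examined by Taylor [20]. Kanazawa [13] connected it with Hellinger loss for smooth densities on a bounded interval, and Stone [19] proved asymptotic optimality of a rule designed for $L^2$ loss. Nonasymptotic theory for penalized likelihood histograms is due to Castellan [8], Birgé and Rozenholc [5], and Saumard and Navarro [18]. It concerns finite partitions of a space of finite measure, and so does not cover the infinitely many sparse bins responsible for (ii) and (iii). Baraud and Birgé [2] obtain Hellinger bounds for arbitrary densities, up to a large constant factor, by using tests in place of likelihood. The nearest relative of (ii) is the theorem of Broniatowski, Deheuvels and Devroye [7], which ties consistency of likelihood cross-validation for kernel estimators to stability of the sample extremes.

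For a single fixed partition, bin counts form the infinite urn scheme of Karlin [14]; see also [3, 10]. From that literature we borrow the regular variation condition in (iii) and the estimation of $\theta$ by the proportion of singletons. Hashino and Tsukuda [12] find the asymptotic bias of the plug-in entropy estimator in that scheme, which is the discrete counterpart of our limit for $\Phi_0$ in Theorem 4.1.

Sections 2, 3 and 4 deal with (i), (ii) and (iii) respectively. All proofs are in Sect. 5.

## 2. General distributions: the estimated loglikelihood

### 2.1. Notation

Let $X,X_1,X_2,\ldots$ be independent with density $f$. A *grid* is a pair $\pi=(h,a)$ with $0\le a<h$. Its bins are $\mathscr B_i\equiv(a+(i-1)h,\,a+ih]$ for integer $i$. Let $N_i$ be the number of $X_1,\ldots,X_n$ in $\mathscr B_i$, and put $p_i\equiv\int_{\mathscr B_i}f$ and $\lambda_i\equiv np_i$. On $\mathscr B_i$ the histogram is $\hat f\equiv N_i/(nh)$ and its mean is $\mu\equiv p_i/h$. Define
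$$
\hat L\equiv n^{-1}\sum_{j=1}^n\log\hat f(X_j),\qquad B\equiv\int f\log(f/\mu),\qquad H\equiv2\int(\hat f^{1/2}-f^{1/2})^2 .
$$
These are the estimated loglikelihood, the Kullback-Leibler bias and a convenient multiple of squared Hellinger distance. The version of *AIC* based on a count $J_k$ is $A_k\equiv-\hat L+n^{-1}J_k$.

Let $S$ be the number of bins containing exactly one observation. We shall approximate
$$
U_0\equiv\hat L-n^{-1}\sum_{j=1}^n\log f(X_j)+B,\qquad U_1\equiv J_1/n,\qquad U_2\equiv S/n,\qquad U_3\equiv2\int(\hat f^{1/2}-\mu^{1/2})^2 .
$$
With $M$ a Poisson variable of mean $\lambda$, put
$$
\phi_0(\lambda)\equiv E\{M\log(M/\lambda)\},\quad \phi_1(\lambda)\equiv1-e^{-\lambda},\quad \phi_2(\lambda)\equiv\lambda e^{-\lambda},\quad \phi_3(\lambda)\equiv2E(M^{1/2}-\lambda^{1/2})^2,
$$
where $\phi_k(0)=0$. Finally, let $V_k\equiv n^{-1}\sum_i\phi_k(\lambda_i)$.

### 2.2. An expansion for all grids

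Assume that
$$
E|X|^\varepsilon<\infty\quad\text{and}\quad\int f^{1+\varepsilon}<\infty\quad\text{for some }\varepsilon>0. \tag{2.1}
$$

**Theorem 2.1.** *Assume (2.1), and let $\gamma>0$. There is a constant $C=C(f,\gamma)$ such that for each $n\ge2$, with probability at least $1-Cn^{-\gamma}$,*
$$
|U_k-V_k|\le C\{(B+V_0)^{1/2}n^{-1/2}\log n+n^{-1}(\log n)^2\},\qquad k=0,1,2,3, \tag{2.2}
$$
*simultaneously for all grids.*

For $k=0$ this says that $\hat L$ equals $n^{-1}\sum\log f(X_j)+V_0-B$, up to the stated error.

As a first illustration, let $f\in L^{1+\varepsilon}$ be supported on $[0,1]$ and positive almost everywhere there. Take $a=0$ and $h=1/m$, with $m/(\log n)^2\to\infty$ and $m/n\to0$. Since $\phi_0(\infty)=\frac12$ and $\phi_1(\infty)=1$, bounded convergence gives $nV_0\sim\frac12m$ and $nV_1\sim m$. Also $J_1\le J_2\le m$. Hence, almost surely,
$$
A_k+n^{-1}\sum\log f(X_j)=B+\tfrac12mn^{-1}+o(B+mn^{-1}),\qquad k=1,2 .
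$$
This is Theorem 3.1 of [11], for a wider range of $m$ and without its smoothness and endpoint conditions.

### 2.3. Densities with finite Fisher information

Under mild smoothness the leading terms no longer depend on the origin. Assume that
$$
E|X|^\varepsilon<\infty\text{ for some }\varepsilon>0,\text{ and }u\equiv f^{1/2}\text{ is locally absolutely continuous on }\mathbb R\text{ with }u'\in L^2. \tag{2.3}
$$
Then $f$ is bounded, so (2.1) holds. Put
$$
b\equiv\tfrac16\int(u')^2=\tfrac1{24}\int_{\{f>0\}}(f')^2/f,\qquad \Phi_k(t)\equiv t^{-1}\int\phi_k\{tf(x)\}\,dx,\qquad \rho\equiv\Phi_0(nh)+h^2 .
$$

**Theorem 2.2.** *Assume (2.3). With probability one, along every sequence of grids for which $h\to0$ and $nh\to\infty$,*
$$
\hat L=n^{-1}\sum_{j=1}^n\log f(X_j)+\Phi_0(nh)-bh^2+o(\rho),\qquad H=\Phi_3(nh)+bh^2+o(\rho),
$$
$$
J_1/n=\Phi_1(nh)+o(\rho),\qquad S/n=\Phi_2(nh)+o(\rho).
$$

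The exceptional null set does not depend on the sequence. The grids may therefore be chosen from the data, and the expansions are uniform over all origins and all $t_n/n\le h\le h_n$ whenever $t_n\to\infty$ and $h_n\to0$. The tails of $f$ may be light, heavy or oscillating.

## 3. General distributions: *AIC* with all bins in the sample range

Let $R_n$ be the sample range. We minimize $A_2$ over a family $\mathscr G_n$ of grids, which may depend on the data, such that
$$
\text{for each }s\in(0,R_n],\ \mathscr G_n\text{ contains a grid with width in }[s/2,\,s]. \tag{3.1}
$$
One may take all grids, or all grids with $a=0$. One may also take the grids obtained by cutting an interval containing the sample into $m=1,2,\ldots$ equal parts.

Since an infimum need not be attained, a *minimizer* of a criterion will mean any measurable choice of grid whose value is within $n^{-1}$ of the infimum.

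**Theorem 3.1.** *Let $f$ be any density on the real line, assume (3.1), and let $\hat f$ be the histogram based on a minimizer of $A_2$ over $\mathscr G_n$.*

*(a) $\int|\hat f-f|\to0$ in probability if and only if $xP(|X|>x)\to0$ as $x\to\infty$.*

*(b) If $E|X|<\infty$ then $\int|\hat f-f|\to0$ almost surely. If $E|X|=\infty$ then $\limsup\int|\hat f-f|=2$ almost surely.*

For tails like $|x|^{-\alpha}$, both conditions reduce to $\alpha>2$, the threshold found in [11]. The theorem places no cap on the number of bins, and it allows $\int f\log f=\infty$.

## 4. Regularly varying distributions: *AIC* with nonempty bins

Let $\nu(t)$ be the Lebesgue measure of $\{x:f(x)>1/t\}$. Assume that
$$
\nu(ty)/\nu(t)\to y^\theta\text{ as }t\to\infty,\text{ for each }y>0,\text{ where }0\le\theta<1. \tag{4.1}
$$
The normal, logistic and Laplace densities satisfy (2.3) and (4.1) with $\theta=0$. The densities in [11, Sect. 4] have tails $c_k|x|^{-\alpha_k}$ with $\alpha_1,\alpha_2>1$. They satisfy both conditions, with $\nu(t)\sim\sum_k(c_kt)^{1/\alpha_k}$ and $\theta=1/\min(\alpha_1,\alpha_2)$.

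Let $g_j\equiv\int_0^1|\binom xj|\,dx$ be the absolute Gregory coefficients, so that $g_1=\frac12$, $g_2=\frac1{12}$ and $g_3=\frac1{24}$. Define
$$
d(\theta)\equiv\frac12+\frac{\theta}{1-\theta}+\sum_{j=2}^\infty\frac{g_j\theta}{\theta+j-1},\qquad w(\theta)\equiv\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty\phi_3(\lambda)\lambda^{-\theta-1}d\lambda, \tag{4.2}
$$
with $w(0)\equiv\frac12$.

**Theorem 4.1.** *Assume (4.1). As $t\to\infty$,*
$$
\Phi_1(t)\sim\Gamma(1-\theta)\frac{\nu(t)}t,\qquad \frac{\Phi_0(t)}{\Phi_1(t)}\to d(\theta),\qquad\frac{\Phi_2(t)}{\Phi_1(t)}\to\theta,\qquad\frac{\Phi_3(t)}{\Phi_1(t)}\to w(\theta).
$$
*The functions $d$ and $w$ are positive and continuous on $[0,1)$, and $d$ increases strictly from $\frac12$ to $\infty$. The unique root of $d(1/\alpha_0)=1$ satisfies $3.1<\alpha_0<3.2$.*

Together, Theorems 2.2 and 4.1 contain Theorems 4.1 and 4.2 of [11]. Our proof shows that the constant called $D(\alpha)$ there equals $\Gamma(1-\alpha^{-1})d(\alpha^{-1})$. So $\alpha_0$ is the root of $D(\alpha)=\Gamma(1-\alpha^{-1})$, for which [11] reports the value 2.49. The first two terms of $d$ already show that the root exceeds 3. In particular, Student's distribution with two degrees of freedom lies on the unfavourable side of the threshold.

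Formula (4.2) also suggests a repair. The likelihood overfits by $d(\theta)$ per nonempty bin, and each such bin contributes $w(\theta)$ to $nH$. We therefore define a third count,
$$
J_3\equiv\{d(S/J_1)+w(S/J_1)\}J_1,
$$
with $J_3\equiv\infty$ if $S=J_1$. When no bin holds exactly one observation, $J_3=J_1$.

Since $A_1\to-\infty$ as $h\to0$, some lower limit on the width is needed. Take any constants with $t_n\to\infty$ and $t_n=o(n^{2/3})$. For $k=1,3$, let $\hat\pi_k$, with width $\hat h_k$, be a minimizer of $A_k$ over all grids with $h\ge t_n/n$, or over all such grids with $a=0$. Let $h^*$ be the unique solution of
$$
2bh^2=(1-\theta)w(\theta)\Phi_1(nh).
$$

**Theorem 4.2.** *Assume (2.3) and (4.1). The following statements hold with probability one, where $\inf H$ is taken over all grids.*

*(a) For every $\theta\in[0,1)$, $\hat h_3/h^*\to1$ and $H(\hat\pi_3)/\inf H\to1$.*

*(b) If $\theta<1/\alpha_0$ then*
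$$
\frac{\hat h_1}{h^*}\to y_\theta\equiv\Big\{\frac{1-d(\theta)}{w(\theta)}\Big\}^{1/(3-\theta)},\qquad \frac{H(\hat\pi_1)}{\inf H}\to\frac{(1-\theta)y_\theta^2+2y_\theta^{\theta-1}}{3-\theta}.
$$
*Both limits equal one when $\theta=0$.*

*(c) If $\theta>1/\alpha_0$ then $n\hat h_1/t_n\to1$.*

Thus ordinary *AIC* with $J_1$ is asymptotically optimal for light tails, and $J_3$ extends this property to all tails allowed by (4.1). We make no claim about $\hat h_1$ when $\theta=1/\alpha_0$.

## 5. Proofs

Positive constants $C$ and $c$ do not depend on $n$ or on the grid. We may suppose that $\varepsilon\le1$, that $\gamma\ge2$ and that $n$ is large. Put
$$
\delta\equiv\varepsilon/3,\qquad K\equiv(2\gamma+4)/\varepsilon,\qquad \ell(x)\equiv x\log x,\qquad \Delta(x,y)\equiv x\log(x/y)-x+y .
$$
We use the inequalities $(x^{1/2}-y^{1/2})^2\le\Delta(x,y)\le(x-y)^2/y$, and the Poisson identities
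$$
E\{M\psi(M)\}=\lambda E\psi(M+1),\qquad \frac{d}{d\lambda}E\psi(M)=E\{\psi(M+1)-\psi(M)\}.
$$

**Lemma 5.1.** *Put $g(y)\equiv\sum_{j\ge1}g_jy^{j-1}$ for $0<y<1$, and $g(y)\equiv1/y$ for $y\ge1$. Then*
$$
\phi_0(\lambda)=\lambda\int_0^\infty e^{-\lambda y}g(y)\,dy. \tag{5.1}
$$
*For all $k$, $0\le\phi_k\le2\phi_0\le2\lambda\log(1+\lambda^{-1})$ and $|\phi_k''|\le C/\lambda$. For $k\ge1$, $|\phi_k'|\le4$. The limits of $\phi_0,\ldots,\phi_3$ at infinity are $\frac12,1,0,\frac12$.*

*Proof.* We use Frullani's integral, as Mesner [16] does for binomial counts:
$$
\frac{\phi_0(\lambda)}\lambda=E\log\frac{M+1}\lambda=\lim_{\eta\downarrow0}\int_\eta^\infty\{e^{-\lambda s}-e^{-s}e^{-\lambda(1-e^{-s})}\}\frac{ds}s .
$$
Substitute $y=1-e^{-s}$ in the second term. The shift in the lower limit contributes $O(\eta)$. This gives (5.1), with $g(y)=y^{-1}+1/\log(1-y)$ on $(0,1)$. The series for $g$ follows from
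$$
-y/\log(1-y)=\int_0^1(1-y)^xdx=1-\sum_{j\ge1} g_jy^j .
$$

On $(0,1)$, $g$ increases from $\frac12$ to $1$. Hence $\phi_0(\infty)=\frac12$ and $\phi_2\le\phi_1\le2\phi_0$. Since $yg(y)\le1$, differentiating (5.1) gives $|\phi_0''|\le3/\lambda$. The upper bound on $\phi_0$ is Jensen's inequality, and $\phi_3\le2\phi_0$ because $\phi_0=E\Delta(M,\lambda)$.

Next, $\phi_3=4(\lambda-\lambda^{1/2}\omega)$ with $\omega\equiv EM^{1/2}\le\lambda^{1/2}$. From $E(M+1)^{-1}\le\lambda^{-1}$ and $E(M+1)^{-2}\le2\lambda^{-2}$ we obtain
$$
0\le\omega'\le E(M+1)^{-1/2}\le\lambda^{-1/2},\qquad|\omega''|\le CE(M+1)^{-3/2}\le C\lambda^{-3/2}.
$$
These give the bounds on $\phi_3'$ and $\phi_3''$. The limit $\phi_3(\infty)=\frac12$ follows from the central limit theorem, since $(M^{1/2}-\lambda^{1/2})^2\le(M-\lambda)^2/\lambda$, which is uniformly integrable for $\lambda\ge1$. The remaining claims about $\phi_1$ and $\phi_2$ are immediate. □

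The next lemma reduces the continuum of grids to polynomially many, without any smoothness of $f$. Counting partitions in order to handle data-dependent histograms is a familiar idea; see [15].

**Lemma 5.2.** *Assume $E|X|^\varepsilon<\infty$. Then*
$$
\int f^{1-\delta}<\infty,\qquad\sum_ip_i^{1-\delta}\le C(1+h^{-1}). \tag{5.2}
$$
*The grids with $h\ge n^{-K}$ may be divided into at most $n^C$ nonrandom classes with the following properties. If $\pi$ and $\pi'$ are in the same class then*
$$
\sum_i|\lambda_i-\lambda_i'|\le E\sum_i|N_i-N_i'|\le C .
$$
*With probability at least $1-Cn^{-\gamma}$, we have $\sum_i|N_i-N_i'|\le4$ for all such pairs.*

*Proof.* Since $\varepsilon(1-\delta)/\delta\ge2$, Hölder's inequality gives
$$
\sum p_i^{1-\delta}\le\Big\{\sum p_i(1+|i|)^\varepsilon\Big\}^{1-\delta}\Big\{\sum(1+|i|)^{-2}\Big\}^\delta .
$$
As $|i|\le1+|x|/h$ for $x\in\mathscr B_i$, the second part of (5.2) follows. The first part is proved in the same way.

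Put $I\equiv\lceil n^{2K}\rceil+2$ and $Q\equiv\lceil I^5n^{\gamma+3}\rceil$. Choose $-n^K=q_0<\cdots<q_Q=n^K$ so that each interval $[q_{l-1},q_l]$ has probability at most $1/Q$. Classify grids by the signs (positive, negative or zero) of $a+ih-q_l$ for $|i|\le I$ and $0\le l\le Q$. An arrangement of $m$ lines in the $(h,a)$-plane produces at most $2m^2+1$ sign patterns, so there are at most $CI^2Q^2$ classes.

For a given class, let $\mathscr U$ be the union of those intervals $[q_{l-1},q_l]$ which contain a point $a+ih$ with $|i|\le I$. This set depends only on the class, and $P(X\in\mathscr U)\le6I/Q$. Since $a-Ih<-n^K$ and $a+Ih>n^K$, a point of $[-n^K,n^K]\setminus\mathscr U$ has the same bin index for every grid in the class. So $\sum|N_i-N_i'|$ is at most twice the number of observations lying in $\mathscr U$ or outside $[-n^K,n^K]$.

The expected number of observations outside $[-n^K,n^K]$ is at most $Cn^{1-K\varepsilon}\le Cn^{-\gamma}$, and the expected number in $\mathscr U$ is bounded. The probability that the set $\mathscr U$ of some class holds three or more observations is at most $CI^2Q^2(6nI/Q)^3\le Cn^{-\gamma}$. □

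**Lemma 5.3.** *Let $\xi_1,\xi_2,\ldots$ be independent, with $\sum E|\xi_i|<\infty$. Suppose that for all $y\ge2$,*
$$
\sum P(|\xi_i|>y)\le n^{C_0}e^{-y/C_0},\qquad\sum E\{\xi_i^2\mathbf 1(|\xi_i|\le y)\}\le vy .
$$
*Then for each $\beta>0$, with probability at least $1-3n^{-\beta}$,*
$$
\Big|\sum(\xi_i-E\xi_i)\Big|\le C(C_0,\beta)\{v^{1/2}\log n+(\log n)^2\}.
$$

*Proof.* Take $y=C_1\log n$, with $C_1$ so large that $\sum E\{|\xi_i|\mathbf 1(|\xi_i|>y)\}\le n^{-\beta}$. Replacing each $\xi_i$ by $\xi_i\mathbf 1(|\xi_i|\le y)$ changes the sum with probability at most $n^{-\beta}$, and changes its mean by at most one. By Bernstein's inequality [6, Chap. 2], the truncated sum is within $(2vyx)^{1/2}+yx$ of its mean, except with probability at most $2e^{-x}$. Take $x=\beta\log n$. □

*Proof of Theorem 2.1.* Put $r\equiv n(B+V_0)$, $Y_j\equiv\log\{f(X_j)/\mu(X_j)\}$ and $\bar\ell(\lambda)\equiv E\ell(M)=\phi_0(\lambda)+\ell(\lambda)$. Using $n\hat L=\sum\ell(N_i)-n\log(nh)$, we have
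$$
n(U_0-V_0)=\sum_i\{\Delta(N_i,\lambda_i)-\phi_0(\lambda_i)\}-\sum_j(Y_j-B), \tag{5.3}
$$
$$
n(U_0-V_0)=\sum_i\{\ell(N_i)-\bar\ell(\lambda_i)\}-\sum_j\{\log f(X_j)-E\log f(X)\}. \tag{5.4}
$$
All series and expectations converge absolutely, by (2.1) and (5.2). We use the first identity for a fixed grid, and the second to pass from one grid to another.

*Step (i): a fixed grid with $h\ge n^{-K}$.* We show that for each $\beta$, (2.2) holds with a constant depending on $\beta$, except with probability $Cn^{1/2-\beta}$.

Let $M_i$ be independent Poisson variables with means $\lambda_i$. Consider the four nonnegative sequences
$$
\Delta(M_i,\lambda_i),\qquad\mathbf 1(M_i\ge1),\qquad\mathbf 1(M_i=1),\qquad2(M_i^{1/2}-\lambda_i^{1/2})^2 .
$$
Their sums have means $nV_k\le2r$, so each satisfies the second hypothesis of Lemma 5.3 with $v=2r$.

Chernoff's bound gives $P\{\Delta(M_i,\lambda_i)>y\}\le2e^{-y}$. For $y\ge1$ this probability is also at most $\lambda_i$, because when $\lambda_i\le1$ the event requires $M_i\ge1$. Hence, by (5.2),
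$$
\sum_iP\{\Delta(M_i,\lambda_i)>y\}\le2e^{-\delta y}\sum_i\lambda_i^{1-\delta}\le Cn^{K+1}e^{-\delta y}.
$$
This verifies the first hypothesis for the first and last sequences, and it is trivial for the other two.

Conditionally on $\sum M_i=n$, an event of probability at least $cn^{-1/2}$, the $M_i$ are distributed as the $N_i$. Lemma 5.3 therefore gives the claim for $k=1,2,3$, and bounds the first sum in (5.3).

For the second sum, write $Y_j=Z_j+\log h$, where $Z_j\equiv\log\{f(X_j)/p_i\}$ when $X_j\in\mathscr B_i$. By (2.1), (5.2) and the Cauchy-Schwarz inequality,
$$
E\exp(\delta|Z_1|/2)\le C(1+h^{-1}). \tag{5.5}
$$
Suppose first that $h\le n^K$. Then (5.5) gives the first hypothesis of Lemma 5.3 for the $Y_j$. Also $z^2\le\{2+\max(z,0)\}(e^{-z}-1+z)$ for all real $z$, while $Ee^{-Y_1}\le1$ and $EY_1=B$. So the second hypothesis holds with $v=2nB$.

If $h>n^K$, apply the lemma to the $Z_j$ instead. By (5.5) we may take $v=Cn$. This is at most $CnB$, since $B\ge\log h+E\log f(X)\ge1$.

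*Step (ii): all grids with $h\ge n^{-K}$.* In each class of Lemma 5.2 choose a nonrandom grid $\pi'$ at which $r$ is within one of its infimum over the class. Taking $\beta$ large in Step (i), we find that with probability at least $1-Cn^{-\gamma}$, (2.2) holds at every $\pi'$ and the last conclusion of Lemma 5.2 holds. Work on this event, and let $\pi$ be in the class of $\pi'$.

The increments of $\ell$ on $\{0,\ldots,n\}$, and the derivative of $\bar\ell$ on $[0,n]$, lie between $0$ and $1+\log(n+1)$. By (5.4), the values of $n(U_0-V_0)$ at $\pi$ and $\pi'$ differ by at most $C\log n$. The values of $nU_1$, $nU_2$, $nV_1$, $nV_2$ and $nV_3$ differ by at most $C$, by Lemmas 5.1 and 5.2.

Finally, $(nU_3/2)^{1/2}$ is the Euclidean distance between the sequences $(N_i^{1/2})$ and $(\lambda_i^{1/2})$. Since $(x^{1/2}-y^{1/2})^2\le|x-y|$, this distance changes by at most $C$. So $nU_3$ changes by at most
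$$
C[\{nU_3(\pi')\}^{1/2}+1]\le C\{r(\pi')^{1/2}+\log n\}.
$$
As $r(\pi')\le r(\pi)+1$, inequality (2.2) holds at $\pi$.

*Step (iii): grids with $h<n^{-K}$.* By Hölder's inequality, an interval of length $2n^{-K}$ has probability at most $Cn^{-K\varepsilon/2}=Cn^{-\gamma-2}$. Thus $\max\lambda_i\le Cn^{-3}$ for all these grids. Moreover, with probability at least $1-Cn^{-\gamma}$, no two observations are within $n^{-K}$ of each other, so that all $N_i\le1$.

On that event, $nU_k$ and $nV_k$ both equal $n+O(1)$ for $k=1,2$, and both equal $4n+O(1)$ for $k=3$. Also $\sum\ell(N_i)=0$ and $0\le\sum\bar\ell(\lambda_i)\le\sum\lambda_i^2\le C$. The last sum in (5.4) does not involve the grid. By Lemma 5.3 it is at most $Cn^{1/2}\log n$ in absolute value, with the required probability. Since $r\ge\frac12nV_1\ge cn$, the proof is complete. □

*Proof of Theorem 2.2.* By the Borel-Cantelli lemma, with probability one (2.2) holds for all grids and all large $n$. The rest of the argument is deterministic. Put $t\equiv nh$.

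*Step (i): bias.* On a bin with $\mu>0$, the continuous function $u$ takes the value $\mu^{1/2}$ somewhere. So $(u-\mu^{1/2})^2\le h\int_{\mathscr B_i}(u')^2$ throughout the bin. Since $\int_{\mathscr B_i}(u+\mu^{1/2})^2/\mu\le4h$,
$$
\int_{\mathscr B_i}(u-\mu^{1/2})^2\le\int_{\mathscr B_i}\Delta(f,\mu)\le\int_{\mathscr B_i}\frac{(f-\mu)^2}\mu\le4h^2\int_{\mathscr B_i}(u')^2. \tag{5.6}
$$

Fix $\eta>0$. As $u'=0$ almost everywhere on $\{u=0\}$, there is a finite union $\mathscr E$ of compact intervals on which $f>0$, with $\int_{\mathscr E^c}(u')^2<\eta$. Let $\mathscr E_\pi$ be the union of the bins meeting $\mathscr E$. For small $h$, $f$ is bounded away from zero on $\mathscr E_\pi$, and $\mu/f\to1$ uniformly there. Both $\Delta(f,\mu)$ and $2(u-\mu^{1/2})^2$ therefore equal $\{1+o(1)\}(f-\mu)^2/(2f)$ on $\mathscr E_\pi$.

As in Freedman and Diaconis [9],
$$
h^{-2}\int_{\mathscr E_\pi}(f-\mu)^2/f\to\tfrac1{12}\int_{\mathscr E}(f')^2/f .
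$$
To see this, write $\bar\psi$ for the bin average of a function $\psi$, and keep the weight $1/f$ fixed. For continuously differentiable $\psi$, the corresponding limit for $(\psi-\bar\psi)^2$ follows by Taylor expansion. It extends to $\psi=f$ on approximating $f'$ in $L^2$, because $\int_{\mathscr B_i}(\psi-\bar\psi)^2\le h^2\int_{\mathscr B_i}(\psi')^2$.

Applying (5.6) outside $\mathscr E_\pi$ and letting $\eta\to0$, we obtain
$$
B=\int\Delta(f,\mu)\sim bh^2,\qquad2\int(u-\mu^{1/2})^2\sim bh^2. \tag{5.7}
$$

*Step (ii): variance.* We have $V_k=t^{-1}\int\phi_k(t\mu)$. Since $|\phi_k''(x)|\le C/x$ and $\partial^2\Delta/\partial x^2=1/x$,
$$
|\phi_k(x)-\phi_k(y)-\phi_k'(y)(x-y)|\le C\Delta(x,y),\qquad x\ge0,\ y>0 .
$$
Take $x=tf$ and $y=t\mu$. The linear term integrates to zero over each bin. So, by (5.6), the bins outside $\mathscr E_\pi$ contribute at most $C\eta h^2$ to $|V_k-\Phi_k(t)|$.

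On $\mathscr E_\pi$, both $\phi_k(tf)$ and $\phi_k(t\mu)$ tend uniformly to $\phi_k(\infty)$, so the contribution is $o(t^{-1})$. Now $\Phi_0(t)\ge\frac12\Phi_1(t)\ge c/t$ for $t\ge1$. Hence $V_k=\Phi_k(t)+o(\rho)$ and $\rho\ge cn^{-2/3}$.

It follows that the right-hand side of (2.2) is $o(\rho)$, so that $U_k=\Phi_k(t)+o(\rho)$. With (5.7), this proves the assertions about $\hat L$, $J_1$ and $S$.

*Step (iii): Hellinger loss.* Since $\hat f$ and $\mu$ are constant on bins,
$$
H=U_3+2\int(u-\mu^{1/2})^2+4\int(\hat f^{1/2}-\mu^{1/2})(\mu^{1/2}-\bar u).
$$
Outside $\mathscr E_\pi$, the integral of $(\mu^{1/2}-\bar u)^2$ is at most $4\eta h^2$, by Jensen's inequality and (5.6). On $\mathscr E_\pi$ it is $o(h^2)$, because $\mu^{1/2}-\bar u$ is the bin average of $(u-\mu^{1/2})^2/(2\mu^{1/2})$, and $u-\mu^{1/2}\to0$ uniformly there. Therefore $\int(\mu^{1/2}-\bar u)^2=o(h^2)$. As $U_3=O(\rho)$, the cross term is $o(\rho)$ by the Cauchy-Schwarz inequality. □

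*Proof of Theorem 3.1.* Let $\hat\pi$ be the selected grid, $\hat h$ its width, and $\hat J\equiv J_2(\hat\pi)$. Every grid satisfies $R_n/h\le J_2\le R_n/h+2$.

*Step (i): a deterministic bound.* We claim that for $n\ge2$,
$$
\hat h\ge R_n/(8n). \tag{5.8}
$$
We may suppose that $4\hat h\le R_n$. Choose $\pi'\in\mathscr G_n$ with width in $[2\hat h,4\hat h]$. For any grid, $-\hat L-\log h$ is the entropy of the proportions $N_i/n$. Each bin of $\hat\pi$ meets at most two bins of $\pi'$, so the entropy for $\pi'$ exceeds that for $\hat\pi$ by at most $\log2$. Thus $\hat L(\hat\pi)-\hat L(\pi')\le\log8$. The inequality $A_2(\hat\pi)\le A_2(\pi')+n^{-1}$ now gives $R_n/(2\hat h)-2\le n\log8+1$, which implies (5.8).

*Step (ii): necessity.* Since $\hat f\le1/\hat h$,
$$
\int|\hat f-f|\ge2-2\int\min(f,\,8n/R_n). \tag{5.9}
$$
The right-hand side tends to $2$ as $R_n/n\to\infty$.

If $E|X|=\infty$ then $\limsup|X_n|/n=\infty$ almost surely, and hence $\limsup R_n/n=\infty$. This proves the second assertion in (b).

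Suppose that $x_lP(|X|>x_l)\ge c$ for a sequence $x_l\to\infty$. Fix $y>0$ and take $n=\lfloor x_l/(2y)\rfloor$. Because $R_n\ge\max_{j\le n}|X_j|-|X_1|$, along these sample sizes
$$
\liminf P(R_n\ge yn)\ge1-e^{-c/(2y)}>0 .
$$
For large $y$, (5.9) rules out convergence in probability.

*Step (iii): uniform bounds.* From now on assume that $xP(|X|>x)\to0$. Then Lemma 5.2 applies with $\varepsilon=\frac12$ and $\gamma=2$. Put $T_1\equiv\sum\ell(N_i)$ and $T_2\equiv\sum|N_i-\lambda_i|$. Changing one observation changes either statistic by at most $2\log n$. The bounded differences inequality [6, Chap. 6], used for empirical entropy in [1], gives
$$
P(|T_k-ET_k|>n^{3/4})\le2\exp\{-cn^{1/2}/(\log n)^2\}.
$$
On the event in Lemma 5.2, $T_k$ and $ET_k$ vary by $O(\log n)$ within a class. Therefore, almost surely, $T_k-ET_k=o(n)$ uniformly over grids with $h\ge n^{-K}$. Jensen's inequality, together with $ET_2=2\sum E(\lambda_i-N_i)_+$, gives
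$$
\ell(\lambda_i)\le E\ell(N_i)\le\lambda_i\log(1+\lambda_i),\qquad ET_2\le2\sum\min(\lambda_i,\lambda_i^{1/2}).
$$

Consider $\sum p_i\log(1+\lambda_i^{-1})$. By concavity, the bins counted by $J_2$ contribute at most $\log(1+J_2/n)$; compare the bias bound in [17]. Almost surely, for large $n$ the set outside the sample range has probability at most $n^{-1/2}$. By the Cauchy-Schwarz inequality and (5.2), the other bins then contribute at most
$$
n^{-1/4}\Big\{\sum p_i\log^2(2/p_i)\Big\}^{1/2}=O(n^{-1/4}\log n).
$$
Split the bound on $ET_2$ in the same way, and put $\Lambda\equiv\int f\log\mu$. We conclude that almost surely, uniformly over grids with $h\ge n^{-K}$,
$$
-o(1)\le\hat L-\Lambda\le\log(1+J_2/n)+o(1),\qquad\int|\hat f-\mu|\le2(J_2/n)^{1/2}+o(1). \tag{5.10}
$$

Let $\Lambda_\infty\equiv\int f\log f\in(-\infty,\infty]$, so that $\Lambda\le\Lambda_\infty$. As $h\to0$, uniformly in the origin,
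$$
\int|\mu-f|\to0,\qquad\Lambda\to\Lambda_\infty. \tag{5.11}
$$
The first limit follows by approximating $f$ in $L^1$ by continuous functions of compact support. For the second, take the density $q(x)\equiv\frac14\exp(-|x|^{1/2})$ and write $\Lambda=\int\Delta(\mu,q)+\int\mu\log q$. The last integral is within $h^{1/2}$ of $\int f\log q$, and Fatou's lemma applies to the first.

*Step (iv): sufficiency.* We have $R_n/n\to0$ in probability, and almost surely if $E|X|<\infty$. By the subsequence criterion for convergence in probability, it is enough to prove the following: at a sample point where (5.10) holds, $\int|\hat f-f|\to0$ along any subsequence on which $R_n/n\to0$. By (5.8) and $R_n\ge R_2>0$, all grids used below eventually have $h\ge n^{-K}$.

Apply (3.1) with $s=(R_n/n)^{1/2}$. This gives grids with $h\to0$ and $J_2/n\to0$, at which $A_2\to-\Lambda_\infty$. Put $\chi(x)\equiv x-\log(1+x)\ge0$. Comparing $\hat\pi$ with these grids and using (5.10),
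$$
\Lambda(\hat\pi)-\chi(\hat J/n)\to\Lambda_\infty .
$$

If $\Lambda_\infty<\infty$, it follows that $\hat J/n\to0$ and that $B(\hat\pi)=\Lambda_\infty-\Lambda(\hat\pi)\to0$. Pinsker's inequality and (5.10) finish the proof in this case.

If $\Lambda_\infty=\infty$ then $\hat h\to0$, because $\Lambda\le-\log h$. By (5.10) and (5.11), it remains only to show that $\hat J/n\to0$. Fix $m\ge1$ and choose $\pi'\in\mathscr G_n$ with width in $[m\hat h,2m\hat h]$. Let $\mu$ and $\mu'$ correspond to $\hat\pi$ and $\pi'$. Comparing the two values of $A_2$, and using (5.8) and (5.10),
$$
\chi(\hat J/n)\le\int f\log(\mu/\mu')+8/m+o(1).
$$
On the $i$th bin of $\pi'$ we have $\mu\le(p'_{i-1}+p'_i+p'_{i+1})/\hat h$. Hence $\int f\mu/\mu'\le6m$, so the positive part of $\log(\mu/\mu')$ is uniformly integrable with respect to $f(x)\,dx$. By (5.11), $\mu/\mu'\to1$ in that measure. Thus $\limsup\chi(\hat J/n)\le8/m$, and $m$ is arbitrary. □

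*Proof of Theorem 4.1.* Let $m_t$ be the image of Lebesgue measure on $\{f>0\}$ under $x\mapsto tf(x)$, divided by $\nu(t)$. Then
$$
t\Phi_k(t)/\nu(t)=\int\phi_k\,dm_t,\qquad m_t(\lambda,\infty)=\nu(t/\lambda)/\nu(t)\to\lambda^{-\theta}.
$$
So on each interval $[\eta,\infty]$, $m_t$ converges weakly to $\theta\lambda^{-\theta-1}d\lambda$ if $\theta>0$, and to the unit mass at infinity if $\theta=0$.

To control small $\lambda$, choose $\theta<s'<s<1$. Potter's bound [4, Theorem 1.5.6] gives $\nu(tz)\le2z^{s'}\nu(t)$ for $z\ge1$ and large $t$. Lemma 5.1 gives $\phi_k(\lambda)\le C\lambda^s$. Summing over dyadic intervals, $\int_{(0,\eta]}\phi_k\,dm_t\le C\eta^{s-s'}$ for $\eta\le1$. Therefore
$$
t\Phi_k(t)/\nu(t)\to\theta\int_0^\infty\phi_k(\lambda)\lambda^{-\theta-1}d\lambda .
$$
When $\theta=0$ the right-hand side is to be read as $\phi_k(\infty)$, which is also its limit as $\theta\downarrow0$. It is thus continuous on $[0,1)$.

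For $k=1,2,3$ it equals $\Gamma(1-\theta)$ times $1$, $\theta$ and $w(\theta)$ respectively. For $k=0$ and $\theta>0$, (5.1) and Tonelli's theorem show that it equals
$$
\Gamma(1-\theta)\,\theta\int_0^\infty y^{\theta-1}g(y)\,dy=\Gamma(1-\theta)d(\theta).
$$

The monotonicity and range of $d$ are visible in (4.2). Since $|\binom x{j+1}|=|\binom xj|(j-x)/(j+1)$ on $[0,1]$, the sequence $jg_j$ decreases. So $g_j\le1/(8j)$ for $j\ge3$, and
$$
\frac1{24(1+2\alpha)}\le d(1/\alpha)-\frac12-\frac1{\alpha-1}-\frac1{12(1+\alpha)}\le\sum_{j\ge3}\frac1{8j(j-1)\alpha}=\frac1{16\alpha}.
$$
These bounds give $d(1/3.1)>1.002$ and $d(1/3.2)<0.994$. □

*Proof of Theorem 4.2.* Work on the event of probability one used for Theorem 2.2, and put $A_k^\circ\equiv A_k+n^{-1}\sum\log f(X_j)$.

The function $\Phi_1$ is continuous, decreases from $1$ to $0$, and varies regularly with index $\theta-1$. It also satisfies $\Phi_1(t)\ge c/t$ for $t\ge1$. Hence $h^*$ is well defined, $h^*\to0$ and $h^*\ge cn^{-1/3}$. In particular $n^{-1}=o(h^{*2})$, and every fixed multiple of $h^*$ is eventually a permitted width.

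*Step (i): grids with $h\to0$ and $nh\to\infty$.* Theorems 2.2 and 4.1 give
$$
H=bh^2+w(\theta)\Phi_1(nh)+o(\rho),\qquad A_1^\circ=bh^2+\{1-d(\theta)\}\Phi_1(nh)+o(\rho), \tag{5.12}
$$
where $\rho$ is of the same order as $h^2+\Phi_1(nh)$. If $h^2=O\{\Phi_1(nh)\}$ then $S/J_1\to\theta$, and so $A_3^\circ$ has the same expansion as $H$. If $\Phi_1(nh)=o(h^2)$ then $A_3^\circ\ge\{b+o(1)\}h^2$, because $J_3\ge0$.

For $\sigma>0$ define
$$
G_\sigma(y)\equiv y^2+\frac{2\sigma y^{\theta-1}}{(1-\theta)w(\theta)},\qquad G_\sigma(0)=G_\sigma(\infty)=\infty .
$$
Its unique minimum is at $y=\{\sigma/w(\theta)\}^{1/(3-\theta)}$. Suppose that $h/h^*\to y\in[0,\infty]$ along a subsequence. By monotonicity and regular variation of $\Phi_1$,
$$
\frac H{bh^{*2}}\to G_{w(\theta)}(y),\qquad\frac{A_3^\circ}{bh^{*2}}\to G_{w(\theta)}(y),\qquad\frac{A_1^\circ}{bh^{*2}}\to G_{1-d(\theta)}(y), \tag{5.13}
$$
the last provided that $d(\theta)<1$.

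*Step (ii): the remaining grids.* Fix $\eta>0$, and choose $x_0$ with $u'(x_0)\ne0$. Then $u$ is nonconstant on each of $(x_0-\eta/2,x_0)$ and $(x_0,x_0+\eta/2)$. If $h\ge\eta$, one of these intervals lies within a single bin. So $H$ and $B\ge\int(u-\mu^{1/2})^2$ are bounded away from zero over all such grids.

For the same grids, $V_0\le Cn^{-\delta}\sum p_i^{1-\delta}\to0$ uniformly. By (2.2), $A_k^\circ\ge B-U_0$ is eventually bounded below by a positive constant. Since $A_k^\circ\to0$ at the grid $(h^*,0)$, we have $\hat h_k\to0$ for $k=1,3$.

The loss $H$ also stays away from zero along any sequence with $nh$ bounded. Passing to a subsequence, suppose that $nh$ converges. If the limit is zero then $\int(f\hat f)^{1/2}\le(nh\sup f)^{1/2}\to0$, so $H\to4$. If the limit is positive then the $\lambda_i$ are bounded, and $\phi_3(\lambda)\ge2\lambda e^{-\lambda}$ gives $V_3\ge c$. In that case $V_0=O(n^{1-\delta})$ by (5.2), and $B\to0$ by (5.6). Thus $U_3-V_3\to0$ by (2.2), and $H^{1/2}\ge U_3^{1/2}-(2B)^{1/2}$ stays away from zero.

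*Step (iii): conclusion.* By Step (ii), (5.13) applies along subsequences to $\hat\pi_1$, to $\hat\pi_3$ and to minimizers of $H$. Compare each of these with the grid $(yh^*,0)$, where $y$ minimizes the relevant $G_\sigma$. Every limit point of its width divided by $h^*$ must then equal $y$. In particular,
$$
\inf H\sim bh^{*2}G_{w(\theta)}(1)=bh^{*2}(3-\theta)/(1-\theta),
$$
and (a) and (b) follow.

In case (c), $\sigma\equiv1-d(\theta)<0$. At $h=t_n/n$, both $h^2$ and $n^{-1}$ are $o\{\Phi_1(t_n)\}$, so $A_1^\circ\sim\sigma\Phi_1(t_n)$ there. At $\hat\pi_1$, (5.12) gives $A_1^\circ\ge\{\sigma+o(1)\}\Phi_1(n\hat h_1)$. Hence $\Phi_1(n\hat h_1)\ge\{1+o(1)\}\Phi_1(t_n)$. Since $n\hat h_1\ge t_n$, and $\Phi_1$ is decreasing and regularly varying with negative index, $n\hat h_1/t_n\to1$. □
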